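\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\term}[1]{\textcircled{\scriptsize #1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Test Error Bound for\\ Nystr\"om Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nystr\"om approximation makes kernel ridge regression usable on large
datasets, at the price of additional hyperparameters. Meanti, Carratino, De Vito
and Rosasco tune them with a criterion derived from a fixed-design bound on the
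test error, which they prove through seven auxiliary lemmas. In this paper we
give a self-contained proof of about half a page. We express the bias through a
single linear map, and bound the norm of this map with one matrix identity. The
argument allows arbitrary centers and any comparison function, and it halves the
bound. We also show that the regularized risk, which is what the original proof
produces, cannot be replaced by the unregularized risk printed in the original
statement.
\end{abstract}

\section{Introduction}

The accuracy of an approximate learning algorithm depends both on the noise in
the data and on what the approximation discards. For kernel ridge regression
(KRR), a standard approximation restricts the model to the span of a few kernel
functions, placed at the Nystr\"om centers \citep{williams}. Its statistical cost
is well understood when the centers are sampled from the data
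\citep{bach,alaoui,rudi,musco}. If the centers are optimized instead, as in sparse
Gaussian processes \citep{titsias}, one needs a guarantee that holds wherever
they are placed. The main theorem of \citet{meanti} is such a guarantee. It
controls the test error by the effective dimension of the approximate model, the
trace of the kernel approximation error, and the regularized risk of exact KRR.

Here we give a simpler proof of that theorem. The target values are the values of
a comparison function plus a residual, and we treat the function and the residual
together as one vector. The squared length of this vector is $n$ times the
regularized risk, and the bias of Nystr\"om KRR is a linear function of it. What
remains is to bound one operator norm, which takes a line. We never solve the
exact KRR problem, project its solution, or compare the inverses of two matrices.

Section~\ref{sec:background} fixes the setting and reviews earlier arguments.
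Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:sharp} deals with sharpness and with a misprint in the original
statement, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

We first describe the estimator and the inequality to be proved, and then the
techniques that have been used for inequalities of this kind.

\subsection{Nystr\"om KRR with a Fixed Design}

Let $\cH$ be a real reproducing kernel Hilbert space on a set $\mathcal X$, with
kernel $k$, and write $k_x=k(x,\cdot)$. Fix inputs $x_1,\dots,x_n\in\mathcal X$,
centers $z_1,\dots,z_m\in\mathcal X$ and $\lambda>0$. Any kernel hyperparameters
are also fixed, and are left out of the notation. With $f(X)=(f(x_i))_{i=1}^n$,
the labels are
\[
Y=f^*(X)+\epsilon,\qquad \E[\epsilon]=0,\qquad
\E[\epsilon\epsilon^\top]=\sigma^2I,
\]
where $f^*$ need not belong to $\cH$. The test and empirical errors are
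\[
L(f)=\tfrac1n\norm{f(X)-f^*(X)}^2,\qquad \hat L(f)=\tfrac1n\norm{f(X)-Y}^2,
\]
and adding $\lambda\norm f_\cH^2$ to them gives the regularized risks
$L_\lambda(f)$ and $\hat L_\lambda(f)$. Let
$\cH_m=\operatorname{span}\{k_{z_1},\dots,k_{z_m}\}$. The Nystr\"om KRR (N-KRR)
estimator and the noiseless exact KRR estimator are
\[
\hat f=\argmin_{f\in\cH_m}\hat L_\lambda(f),\qquad
f_\lambda=\argmin_{f\in\cH}L_\lambda(f).
\]
The matrices $K$, $K_{nm}$ and $K_{mm}$ have entries $k(x_i,x_j)$, $k(x_i,z_j)$
and $k(z_i,z_j)$, and none is assumed to have full rank. The Nystr\"om kernel
matrix and the hat matrix are
\[
\Kt=K_{nm}K_{mm}^\dagger K_{nm}^\top,\qquad H=(\Kt+n\lambda I)^{-1}\Kt,
\]
where $\dagger$ is the Moore--Penrose inverse. Norms of matrices and linear maps
are operator norms.

The main result of \citet[Lemma~1, restated as the Theorem of their
Appendix~A]{meanti} is
\begin{equation}\label{eq:source}
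\E[L(\hat f)]\le\frac{2\sigma^2}{n}\Tr(H)
+\frac{2}{n\lambda}\Tr(K-\Kt)\,\E[\hat L_\lambda(f_\lambda)]
+2\,\E[\hat L_\lambda(f_\lambda)].
\end{equation}
This is the inequality reached in the last line of their proof and used in their
Remark~1. Their displayed statements print $\hat L$ in place of $\hat L_\lambda$.
That version is false in general, and Section~\ref{sec:sharp} gives the range in
which it holds. Their restatement also has $\lambda$ for $n\lambda$ inside $H$,
which only enlarges the right-hand side.

\subsection{Earlier Arguments}\label{sec:earlier}

\paragraph{Complexity regularization}
\citet{meanti} pass from the test error to the empirical error through a
covariance penalty \citep{mallows,efron}. They then compare $\hat f$ with the
projection of $f_\lambda$ onto $\cH_m$, and estimate the risk lost by projecting.
To connect operators with kernel matrices they use a singular value decomposition
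and rules for the pseudo-inverse of a product.

\paragraph{Bias and variance}
The classical bias--variance decomposition of a linear smoother was applied to
N-KRR by \citet{bach} and \citet{alaoui}, and it is our starting point too. The
description of $\Kt$ as a Gram matrix of projected features and the formula
$\hat f(X)=HY$ are also standard \citep[see][]{bach,wild}. We reprove both.
\citet[Theorem~15 of the arXiv version]{musco} compare the approximate and exact
biases through a resolvent identity, and our Eq.~\eqref{eq:key} is a symmetrized
form of that identity. Their factor on the squared bias is quadratic in
$\norm{K-\Kt}/(n\lambda)$, whereas Eq.~\eqref{eq:source} needs a linear one.

\paragraph{Spectral approximation}
The closest earlier argument is that of \citet[Lemma~2]{avron}, who bound the
risk when $\Kt+n\lambda I$ and $K+n\lambda I$ are comparable as quadratic forms.
They do not state Eq.~\eqref{eq:source}, but their bias estimate can be adapted
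to prove it, with the same constants as ours. This is the shortest other route we
know, and we spell it out in Remark~\ref{rem:spectral}. Our contribution is
therefore the proof rather than the improved constants. Without the Nystr\"om
approximation, fixed-design oracle inequalities with leading constant one are
given by \citet{bing}.

\paragraph{Worst-case errors}
Computing a worst-case error as the norm of a linear map is a familiar device for
kernels. Pairing a function with a residual is the construction of
\citet{aronszajn} for a sum of kernels, here $K+n\lambda I$.
\citet[Section~3.4]{kanagawa} use this augmented kernel to interpret the
posterior variance of a Gaussian process, and \citet{wild} and \citet{vakili}
give pointwise worst-case formulas for N-KRR. We apply the same point of view to
the whole bias vector.

\section{Test Error Bound for Nystr\"om KRR}\label{sec:main}

We prove a statement in which $f_\lambda$ is replaced by an arbitrary function,
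so that no property of exact KRR is needed.

\begin{theorem}\label{thm:main}
For every $f\in\cH$,
\begin{equation}\label{eq:main}
\E[L(\hat f)]\le\frac{\sigma^2}{n}\Tr(H)
+\Big(1+\frac{\norm{K-\Kt}}{n\lambda}\Big)L_\lambda(f).
\end{equation}
In particular Eq.~\eqref{eq:source} holds, even with its right-hand side divided
by two.
\end{theorem}

\begin{proof}
Put $\mu=n\lambda$. Let $\Phi:\cH\to\RR^n$ be the map $\Phi f=f(X)$, so that
$K=\Phi\Phi^*$, and let $P$ be the orthogonal projection onto $\cH_m$.

We first identify the fitted values. Write $Pk_{x_i}=\sum_jC_{ij}k_{z_j}$. Taking
inner products with the $k_{z_j}$ gives $K_{nm}=CK_{mm}$. Since
$K_{mm}K_{mm}^\dagger K_{mm}=K_{mm}$,
\[
\Kt=CK_{mm}C^\top=\big(\langle Pk_{x_i},Pk_{x_j}\rangle_\cH\big)_{i,j}
=\Phi P\Phi^*.
\]
Thus $\Kt$ and $K-\Kt=\Phi(I-P)\Phi^*$ are positive semidefinite. The gradient of
$\hat L_\lambda$ on $\cH_m$ vanishes at $\hat f$, that is,
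$\mu\hat f=P\Phi^*(Y-\hat f(X))$. Applying $\Phi$ gives
$\mu\hat f(X)=\Kt(Y-\hat f(X))$, so $\hat f(X)=HY$.

Let $R=I-H=(I+\Kt/\mu)^{-1}$. Both $H$ and $R$ are symmetric with eigenvalues in
$[0,1]$. Since $\hat f(X)-f^*(X)=H\epsilon-Rf^*(X)$ and the noise is centered,
\begin{equation}\label{eq:bv}
n\,\E[L(\hat f)]
=\underbrace{\sigma^2\Tr(H^2)}_{\text{\term{1}}}
+\underbrace{\norm{Rf^*(X)}^2}_{\text{\term{2}}}.
\end{equation}
Term \term{1} is at most $\sigma^2\Tr(H)$. For term \term{2}, define
$T:\RR^n\oplus\cH\to\RR^n$ by $T(e,h)=R(e+\Phi h/\sqrt\mu)$. Because
$I+K/\mu=R^{-1}+(K-\Kt)/\mu$,
\begin{equation}\label{eq:key}
\boxed{\;TT^*=R(I+K/\mu)R=R+R(K-\Kt)R/\mu,\;}
\end{equation}
and hence $\norm T^2=\norm{TT^*}\le1+\norm{K-\Kt}/\mu$. The vector
$\big(f^*(X)-f(X),\sqrt\mu\,f\big)$ has squared norm $nL_\lambda(f)$, and $T$
sends it to $Rf^*(X)$. So term \term{2} is at most $\norm T^2\,nL_\lambda(f)$,
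which proves Eq.~\eqref{eq:main}.

For the last claim take $f=f_\lambda$. We have $\norm{K-\Kt}\le\Tr(K-\Kt)$ by
positive semidefiniteness, and
$\E[\hat L_\lambda(f_\lambda)]=L_\lambda(f_\lambda)+\sigma^2$ because $f_\lambda$
is not random.
\end{proof}

\begin{remark}[Vector-valued labels]
For vector-valued labels with i.i.d.\ centered noise and
$\E\norm{\epsilon_i}^2=\sigma^2$, the estimators act on each output coordinate
separately. The risks and the noise variances add over coordinates, so summing
Eq.~\eqref{eq:main} gives the same theorem.
\end{remark}

The next two remarks say which steps of the arguments in
Section~\ref{sec:earlier} have been removed.

\begin{remark}[Comparison with the original proof]
Lemmas~2--4 of \citet{meanti} derive several closed forms for $\hat f$, $H$ and
$\Tr(K-\Kt)$. Only the fitted values matter, and the paragraph that identifies
them above needs no singular value decomposition and only the defining property
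$AA^\dagger A=A$ of the pseudo-inverse. Eq.~\eqref{eq:bv} takes the place of
their Lemma~7 and of the three-term decomposition through the empirical risk.
Their Lemmas~5, 6 and~8 control the function $Pf_\lambda$, which does not appear
here.
\end{remark}

\begin{remark}[Comparison with spectral approximation]\label{rem:spectral}
Let $g=f^*(X)$ and $\delta=\norm{K-\Kt}/\mu$. To adapt the argument of
\citet{avron}, one needs everything up to Eq.~\eqref{eq:bv}, followed by
\[
\norm{Rg}^2\le g^\top Rg\le(1+\delta)\,g^\top(I+K/\mu)^{-1}g
=(1+\delta)\,nL_\lambda(f_\lambda).
\]
The second step needs the comparison $K+\mu I\preceq(1+\delta)(\Kt+\mu I)$ and
the theorem that inversion reverses the order of positive definite matrices. The
third needs the solution of exact KRR and the computation of its optimal value.
Eq.~\eqref{eq:key} avoids all of these by expanding one product, and $K+\mu I$ is
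never inverted.
\end{remark}

\section{Sharpness and the Unregularized Risk}\label{sec:sharp}

Two questions remain: whether the factor in Theorem~\ref{thm:main} can be
lowered, and whether the subscript missing from the printed statement matters.
With $t=\Tr(K-\Kt)/(n\lambda)$, that statement reads
\begin{equation}\label{eq:printed}
\E[L(\hat f)]\le\frac{2\sigma^2}{n}\Tr(H)+2(1+t)\,\E[\hat L(f_\lambda)].
\end{equation}
The following result answers both. Its proof is in Appendix~\ref{app}, and
Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop}
Eq.~\eqref{eq:printed} holds whenever $t\le1$, and for each $t>1$ there is a
problem with $n=2$ and $m=1$ for which it fails. Moreover, for each value of
$\delta=\norm{K-\Kt}/(n\lambda)>0$, the factor $1+\delta$ in Eq.~\eqref{eq:main}
is the smallest one valid for all problems.
\end{proposition}

The failure has a simple cause. If the target is orthogonal to $\cH_m$, the bias
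of N-KRR can stay constant as $\lambda\to0$. Meanwhile $t$ is of order
$1/\lambda$, $L(f_\lambda)$ is of order $\lambda^2$, and $L_\lambda(f_\lambda)$
is of order $\lambda$. After multiplication by $1+t$, only the regularized risk
is large enough to cover the bias.

\section{Conclusions}\label{sec:conclusions}

The test error bound of \citet{meanti} follows from the bias--variance
decomposition and the identity in Eq.~\eqref{eq:key}. This proof gives the best
factor in front of the regularized risk, and shows that the trace of $K-\Kt$
enters only as a computable upper bound on its operator norm. The Nystr\"om
structure is not used between Eq.~\eqref{eq:bv} and the bound on term \term{2},
so Eq.~\eqref{eq:main} also holds for the fitted values $HY$ built from any fixed
positive semidefinite matrix $\Kt$.

\appendix
\section{Full Derivation of Proposition~\ref{prop}}\label{app}

We keep the notation $\mu$, $\Phi$, $R$, $\delta$ and $t$ of the main text. We
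first prove the positive claim, and then give one example that settles the other
two.

\subsection{The Range $t\le1$}

This is the bias estimate of \citet{musco}. Let $e=f^*(X)-f_\lambda(X)$. The
gradient of $L_\lambda$ vanishes at $f_\lambda$, so $\mu f_\lambda=\Phi^*e$ and
$f^*(X)=(I+K/\mu)e$. Therefore
\[
\norm{Rf^*(X)}=\norm{e+R(K-\Kt)e/\mu}\le(1+\delta)\norm e,
\]
and Eq.~\eqref{eq:bv} gives, for every problem,
\[
\E[L(\hat f)]\le\frac{\sigma^2}{n}\Tr(H)+(1+\delta)^2L(f_\lambda).
\]
If $t\le1$ then $(1+\delta)^2\le(1+t)^2\le2(1+t)$. Since
$L(f_\lambda)\le\E[\hat L(f_\lambda)]$, Eq.~\eqref{eq:printed} follows.

\subsection{A Two-Point Example}

Given $t>0$ and $a\in\RR$, take the linear kernel on $\RR^2$ and
\[
x_1=z_1=(1,0),\qquad x_2=(0,1),\qquad f^*=a\,k_{x_2},\qquad \lambda=\frac1{2t}.
\]
Then $K=I$ and $\Kt=\operatorname{diag}(1,0)$, so
$\delta=\Tr(K-\Kt)/\mu=t$. Also $H=\operatorname{diag}(\frac t{1+t},0)$ and
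$f_\lambda=\frac t{1+t}f^*$. By Eq.~\eqref{eq:bv} and direct substitution,
\[
\E[L(\hat f)]=\frac{a^2}2+\frac{\sigma^2t^2}{2(1+t)^2},\qquad
L(f_\lambda)=\frac{a^2}{2(1+t)^2},\qquad
L_\lambda(f_\lambda)=\frac{a^2}{2(1+t)}.
\]
As $a\to\infty$, the ratio $\E[L(\hat f)]/L_\lambda(f_\lambda)$ tends to
$1+\delta$ while $\sigma^2\Tr(H)$ stays fixed. So the factor in
Eq.~\eqref{eq:main} cannot be lowered.

The right-hand side of Eq.~\eqref{eq:printed} equals
\[
\frac{a^2}{1+t}+\sigma^2\Big(\frac t{1+t}+2(1+t)\Big),
\]
which is less than $a^2/2$ when $t>1$ and $a$ is large. For instance, $t=3$,
$\sigma=1$ and $a=6$ give $17.75$, whereas $\E[L(\hat f)]=18+\frac9{32}$. \qed

\end{document}
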